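# The Limits of Learned Kernels in Survival Analysis: Sharp Rates for All Splitting Rules and a Time-Varying Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Random survival forests and deep kernel survival models learn which training subjects resemble a test subject. We determine how much this learning can achieve. In a Cox model with $s$ relevant features and independent censoring, every axis-aligned survival forest, with or without bootstrapping, has error at least $n^{-2/(s+4)}$ up to log factors at every test point. The bound holds simultaneously for all splitting rules, including those that see the training outcomes and the true survival function, and its exponent is attained. For kernels of arbitrary shape learned on separate data, we find the best possible rate up to a constant. On an open dense set of smooth models, it is the rate of the plain Euclidean kernel. These barriers disappear once the neighbors may change over time. A Kaplan-Meier estimator that reselects its neighbors in each risk set satisfies a dimension-free oracle inequality and reaches the rate $\sqrt{(\log n)/n}$ in Cox models.

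## 1. Introduction

Predicting when a patient will relapse or a machine will fail calls for a whole curve rather than a single number. For a subject with feature vector $x$, this curve is the conditional survival function $S(t|x):=\mathbb P(T>t\mid X=x)$, where $T$ is the time of the event, which we call death. It must be learned from $n$ training subjects, some of whom leave the study while still alive.

Beran (1981) estimates $S(\cdot|x)$ by a Kaplan-Meier curve in which a kernel weights the training subjects by their similarity to $x$. Chen (2019) proved nonasymptotic error bounds for this estimator with a fixed kernel, and found experimentally that random survival forests (Ishwaran et al., 2008) learn a good kernel. That paper closes by asking when such forests work, how their theory differs from regression and classification, and whether the kernel can be learned in better ways. Kernels have since been learned with neural nets (Chen, 2020, 2024) and other ensembles (Goswami, 2026). The guarantees we know of are consistency results and upper bounds. They assume, for instance, discrete features (Ishwaran & Kogalur, 2010), modified splitting rules (Cui et al., 2022), or a well-behaved learned embedding (Chen, 2024).

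One hopes that learning the kernel removes the curse of dimensionality when the model is simple. In the model of Cox (1972), for example, only one direction in feature space matters, and the rate $n^{-1/2}$ is attainable. In this paper, we show that no splitting rule lets a forest exploit this. With $s$ nonzero Cox coefficients, the best exponent that a forest can achieve is exactly $2/(s+4)$. We then find the best rate for kernels of any shape learned on separate data, and show that generically it is no better than the rate without learning. Finally, we give a time-varying kernel that escapes both bounds.

Earlier lower bounds for forests concern regression or classification and restrict how the trees are grown. They cover splits that ignore the outcomes (Lin & Jeon, 2006; Klusowski, 2021; O'Reilly, 2024), single trees grown on separate data (Tan et al., 2022), greedy splits (Tan et al., 2024), or a single feature with a fixed node size (Chetverikov et al., 2026). The difficulty in general is that splits chosen from the outcomes can make the errors of different trees cancel. Our main observation is that they cannot do so along a whole curve: the noise in each leaf is a martingale in time, and the quadratic variations of overlapping leaves add up. To our knowledge, this gives the first sharp rate exponent for forests with unrestricted splitting rules and leaf sizes.

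Several ingredients are classical. Mixtures of exponential distributions have decreasing hazard (Proschan, 1963), and positive linear smoothers saturate at second order (Korovkin, 1960). Our counting of boxes around a point follows Lin & Jeon (2006), and concentration over all possible leaves follows Wager & Walther (2015) and Cui et al. (2022).

## 2. Model and Nonparametric Estimators

**Model.** We observe i.i.d. triples $(X_i,Y_i,\delta_i)$ for $i\in[n]:=\{1,\dots,n\}$. Here $Y_i=\min\{T_i,C_i\}$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$, and the survival time $T_i$ and censoring time $C_i$ are independent given $X_i$. We write $h(t|x)$ for the hazard function and $H(t|x)=-\log S(t|x)$. We estimate $S(t|x)$ for $t$ up to a fixed horizon $\tau$, and $\|\cdot\|_\infty$ denotes the supremum over $t\in[0,\tau]$.

For a probability vector $v$ on $[n]$, the weighted fractions of subjects who have died and who are at risk are
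$$D_v(t):=\sum_i v_i\delta_i\mathbf 1\{Y_i\le t\},\qquad A_v(t):=\sum_i v_i\mathbf 1\{Y_i\ge t\}.$$
With $0/0:=0$ and $\Delta$ denoting a jump, the weighted Nelson-Aalen and Kaplan-Meier estimators are
$$\widehat H_v(t):=\int_0^t\frac{dD_v}{A_v},\qquad \widehat S_v(t):=\prod_{u\le t}\big(1-\Delta\widehat H_v(u)\big).$$

**Honest kernel estimators.** A kernel $K\ge0$ gives the estimate $\widehat S_w$ with $w_i\propto K(x,X_i)$, where $w$ is uniform if all these values vanish. We call $K$ *honest* if it is independent of the training outcomes given the training features. It may be learned from any amount of separate data, and it may depend on the true distribution. The survival kernets of Chen (2024) are honest when pre-trained on separate data.

**Forest estimators.** Each tree fills its leaves using a *bag* $B\in\{0,1,\dots\}^n$, where $B_i$ is the number of times subject $i$ is used. The bags are drawn independently of the data, and we condition on them. We require, for a constant $c_0\ge1$, that:

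- there are at most $n^{c_0}$ distinct bags;
- all entries of all bags are at most $\log n$;
- any two bags, equal or not, have at least $n/c_0$ subjects in common.

This covers any number of trees without resampling. With probability tending to 1, it also covers polynomially many bootstrap samples, or subsamples of a fixed fraction of the data.

A *leaf at $x$* is a probability vector $v_i\propto B_i\mathbf 1\{X_i\in R\}$, where $B$ is a bag and $R$ is any axis-aligned box containing $x$. A *forest estimate* $\widehat S(\cdot|x)$ combines the leaves at $x$, using any probability weights $\pi_v$, by one of three rules:
$$\text{(F1)}\ \ \exp\Big(-\sum_v\pi_v\widehat H_v\Big),\qquad \text{(F2)}\ \ \sum_v\pi_v\widehat S_v,\qquad \text{(F3)}\ \ \widehat S_w\ \text{ with }\ w=\sum_v\pi_v v.$$
Rule F1 is that of Ishwaran et al. (2008). Rule F2 averages Kaplan-Meier curves, and without censoring it is the quantile regression forest of Meinshausen (2006). Rule F3, with trees weighted by leaf size, gives the estimator of Hothorn et al. (2004) and the adaptive kernel estimator of Chen (2019). We place no restriction on how the boxes and weights are chosen. In particular, forests need not be honest.

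**Time-varying neighbor estimator.** Let $\phi(t,x)\in[0,1]$ be a measurable risk score, learned on separate data. At time $t$, we choose neighbors $\mathcal N(t,x)$ from the risk set $\{i:Y_i\ge t\}$ as follows.

- If $\phi(t,x)$ is at least the mean of $\phi(t,X_i)$ over the risk set, sort the risk set by decreasing score. Take the longest initial segment whose mean score is at least $\phi(t,x)$.
- Otherwise, sort by increasing score. Take the longest initial segment whose mean score is at most $\phi(t,x)$.

If no segment qualifies, we take the first subject alone. Ties are broken by i.i.d. uniform labels attached to the subjects. The estimate is
$$\widehat S^{\phi}(t|x):=\prod_{i:\ \delta_i=1,\ Y_i\le t}\Big(1-\frac{\mathbf 1\{i\in\mathcal N(Y_i,x)\}}{|\mathcal N(Y_i,x)|}\Big).$$
This is Beran's formula with a kernel that depends on time, and it has no tuning parameter. Related ideas include risk set matching (Li et al., 2001), balancing with nonnegative weights (Hall et al., 1999), and trees that split on time (Sun et al., 2020).

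## 3. Theoretical Guarantees

Our lower bounds use A1 and A2 together with one of A3 and A4. The dimension $d$ is fixed.

**A1.** *The features have a density on $[0,1]^d$ that is bounded above and below by positive constants.*

**A2.** *The censoring time is independent of $(X,T)$, and $G(t):=\mathbb P(C\ge t)$ satisfies $G(\tau)>0$. On $[0,\tau]\times[0,1]^d$, the hazard is bounded above and below by positive constants.* This includes the case of no censoring.

**A3.** *On $[0,\tau]$, we have $h(t|x)=h_0(t)r(x)$, where $r$ is positive and continuously differentiable.*

**A4.** *For an orthogonal projection $\Pi$ of rank $q\ge1$, the hazard $h(t|x)$ is a $C^2$ function of $\Pi x$, with derivatives bounded uniformly in $t\in[0,\tau]$. Moreover, there is a constant $\Lambda$ such that, for all points $x,x_1,\dots,x_k$ and probability weights $w_1,\dots,w_k$,*
$$\sum_i w_i\|\Pi(x_i-x)\|^2\le\Lambda\,\Big\|\sum_i w_iS(\cdot|x_i)-S(\cdot|x)\Big\|_\infty.\tag{1}$$
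Inequality (1) says that a mixture of dissimilar subjects cannot imitate one subject at all times. Examples appear at the end of this section, and all proofs are in the appendices.

### Forest results

**Theorem 3.1 (Lower bound for all splitting rules).** *Under Assumptions A1–A3, fix $\alpha>0$ and a set $\mathcal A$ of $s\ge1$ coordinates, and let $\kappa:=27d+109$. For all sufficiently large $n$, with probability at least $1-n^{-2}$, the bound*
$$\int_0^\tau|\widehat S(t|x)-S(t|x)|\,dt\ \ge\ \frac{n^{-2/(s+4)}}{(\log n)^{\kappa}}$$
*holds simultaneously for all $x$ with $\min_{j\in\mathcal A}|\partial_jr(x)|\ge\alpha$ and all forest estimates $\widehat S(\cdot|x)$.*

We have not optimized $\kappa$. The theorem identifies the power of $n$ and is not a useful numerical bound at practical sample sizes. Its proof rules out three ways in which a forest might do better:

1. *Cancelling bias.* A leaf with $k$ subjects has width of order at least $(k/n)^{1/s}$ in some relevant coordinate. Its high-risk subjects die first, so its hazard falls relative to that of $x$. This effect has the same sign in every leaf.
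2. *Cancelling noise.* Boxes around $x$ have only $O(\log^d n)$ essentially different shapes, and boxes of the same shape share many subjects. Their noise therefore cannot cancel on all short time intervals at once.
3. *Making corrections with very small leaves.* These leaves involve so few subjects that they have no observed times in some time window. We carry out the argument in that window.

In a Cox model, every $x$ satisfies the gradient condition. The Cauchy-Schwarz inequality then gives a bound on the excess integrated Brier score.

**Corollary 3.1 (Cox model).** *Under Assumptions A1–A3, let $r(x)=\exp(\beta^\top x)$, where $\beta$ has $s\ge1$ nonzero entries. For all sufficiently large $n$, with probability at least $1-n^{-2}$, every forest satisfies*
$$\mathbb E_X\int_0^\tau\big(\widehat S(t|X)-S(t|X)\big)^2dt\ \ge\ \frac{n^{-4/(s+4)}}{\tau(\log n)^{2\kappa}}.$$

The next result goes beyond proportional hazards and shows that the exponent is attained. It applies to the Cox model by Example 3.1.

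**Theorem 3.2 (General models and attainability).** *Under Assumptions A1, A2, and A4, let $s$ be the number of nonzero columns of $\Pi$, and fix $x$.*

*(a) For all sufficiently large $n$, with probability at least $1-n^{-2}$, every forest of type F2 or F3 whose leaves at $x$ each contain an observed death in $[0,\tau]$ satisfies*
$$\|\widehat S(\cdot|x)-S(\cdot|x)\|_\infty\ge n^{-2/(s+4)}(\log n)^{-\kappa}.$$

*(b) If $x$ is an interior point and the feature density is Lipschitz, then a forest of randomly shifted grids on the $s$ relevant coordinates satisfies $\mathbb E\|\widehat S(\cdot|x)-S(\cdot|x)\|_\infty^2=O(n^{-4/(s+4)})$.*

**Contrast with classification.** No such pointwise lower bound holds for the single probability $S(t|x)$ at a given time $t\in(0,\tau]$. Under A1–A3, take an interior point $x$ with $\nabla r(x)\ne0$, and slide a small cube containing $x$ from the low-risk side of $x$ to the high-risk side. By continuity, some position $R$ has $\mathbb E[S(t|X)\mid X\in R]=S(t|x)$. This one fixed leaf estimates $S(t|x)$ at rate $n^{-1/2}$. The barrier arises because the same leaves must serve all times.

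### Kernel estimator results

We now allow neighborhoods of any shape. In exchange we require honesty. Some such restriction is necessary, since weights chosen freely from uncensored outcomes could reproduce the true curve almost exactly.

**Theorem 3.3 (The best honest kernel).** *Under Assumptions A1, A2, and A4, there is $c>0$ such that every honest kernel estimator satisfies, for all $x$ and $n$,*
$$\mathbb E\|\widehat S(\cdot|x)-S(\cdot|x)\|_\infty^2\ge c\,n^{-4/(q+4)}.$$
*If $x$ is an interior point and the feature density is Lipschitz, then some honest kernel attains $O(n^{-4/(q+4)})$. When $q=d$, the kernel $\mathbf 1\{\|x'-x\|\le n^{-1/(d+4)}\}$ does so.*

This bound holds for each fixed distribution, even if that distribution is known when the kernel is chosen. Example 3.2 shows that $q=d$ is the generic case. Generically, then, honest kernel learning can improve on the Euclidean kernel only by a constant factor.

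### Time-varying neighbor results

The next theorem needs none of A1–A4. The feature space is arbitrary, and censoring may depend on the features.

**Theorem 3.4 (Dimension-free oracle inequality).** *Suppose that $h\le h_{\max}$ on $[0,\tau]$ and $\mathbb P(Y\ge\tau\mid X)\ge\theta>0$. Fix a score $\phi$, and let $X$ be an independent test point. For all $n\ge2$ and all measurable $a,b:[0,\tau]\to\mathbb R$,*
$$\mathbb E\|\widehat S^\phi(\cdot|X)-S(\cdot|X)\|_\infty^2\le c\int_0^\tau\mathbb E\big[h(t|X)-a(t)-b(t)\phi(t,X)\big]^2dt+c\Big(1+\int_0^\tau b(t)^2dt\Big)\frac{\log n}{n},$$
*where $c$ depends only on $\theta$, $\tau$, and $h_{\max}$.*

Thus any bounded hazard estimate can be turned into a neighbor method with essentially the same error guarantee. The score only needs to be accurate up to an unknown affine map at each time.

### Distributions satisfying Assumption A4

**Example 3.1 (Cox model with time-varying coefficients).** Partition $[0,\tau]$ into finitely many intervals of positive length, and let $h(t|x)=h_0(t)\exp(\beta_j^\top x)$ on the $j$-th one, with the $\beta_j$ not all zero. Under A2, Assumption A4 holds with $\Pi$ the projection onto the span of the $\beta_j$. The ordinary Cox model has $q=1$.

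Given the intervals, partial likelihood on half of the data yields $\sqrt n$-consistent estimates $\widehat\beta_j$ under A1 and A2 (Andersen & Gill, 1982). Apply Theorem 3.4 to the other half, with $\phi(t,x)=\exp(\widehat\beta_j^\top x-\|\widehat\beta_j\|_1)$, $a=0$, and $b(t)=h_0(t)\exp(\|\widehat\beta_j\|_1)$. The squared error is $O_P((\log n)/n)$. Up to log factors, the three classes of estimators therefore compare as follows in this model.

| Estimator | Error rate |
|---|---|
| Best forest (as in Theorems 3.1 and 3.2) | $n^{-2/(s+4)}$ |
| Best honest kernel | $n^{-2/(q+4)}$ |
| Time-varying neighbors | $n^{-1/2}$ |

**Example 3.2 (Generic smooth models).** Consider the positive hazards that are continuous as maps from $[0,\tau]$ to $C^2([0,1]^d)$, with norm $\sup_t\|h(t|\cdot)\|_{C^2}$. Assumption A4 holds with $q=d$ on an open dense subset of them.

## 4. Conclusions

A survival forest can gain in rate by ignoring irrelevant features. In the models studied here, no splitting rule can make it gain from linear or additive structure among the relevant ones. Honest kernels can also ignore irrelevant directions, but generically there are none. Letting the neighbors change over time removes both limitations.

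Several cases remain open. Oblique splits and vanishing subsampling fractions are covered only when they yield an honest kernel, and we do not treat neural kernels trained on the estimation sample. The right power of $\log n$ in Theorem 3.1 is unknown. It would also be useful to know which forms of feature-dependent censoring preserve the lower bounds. Not all of them do: if $\mathbb P(Y\ge t\mid X=x)$ does not depend on $x$, then the composition of a leaf does not drift over time, and the bias used in our proof vanishes.

## A. Analysis Outline

We express the error of a forest through a residual process that is linear in the weights $\pi_v$. We then split this residual into a drift and a martingale, and show that they cannot both be small.

**Notation.** Let $L:=\log n$, and rescale time so that $\tau=1$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide constants depending on the model, $\alpha$, and $c_0$. These constants never depend on $n$ or the forest. They depend on $x$ only in Appendix C and the upper bounds of Appendix D.

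We write $S,h,H$ for the true functions at $x$, and $S_i,h_i$ for those at $X_i$. Put $S_v:=\sum_iv_iS_i$ and, in Appendices B–D, $\theta:=G(1)\inf_{x'}S(1|x')>0$. We identify a function $F$ of bounded variation with its measure. Thus $F(I)$ is its increment over an interval $I$, which may be a single point.

Given the features, the processes
$$M_i(t):=\delta_i\mathbf 1\{Y_i\le t\}-\int_0^t\mathbf 1\{Y_i\ge u\}h_i(u)\,du$$
are martingales without common jumps, and $d\langle M_i\rangle=\mathbf 1\{Y_i\ge t\}h_i\,dt$ (Fleming & Harrington, 1991).

**Standard tools.**

**(T1)** Let $f$ be monotone on an interval $I$ with values in $[0,K]$. If a signed measure $\mu$ satisfies $\mu(I')\ge-a$ for all subintervals $I'$, where $a\ge0$, then $\int_If\,d\mu\ge-Ka$. This holds because the level sets of $f$ are intervals. Applying it to $\pm\mu$ gives a two-sided version.

**(T2)** Let $U=\sum_i\int f_i\,dM_i$ with bounded predictable integrands $f_i\le b$, where $b\ge0$, and suppose $\langle U\rangle(1)\le V$. Then $\mathbb P(U(1)>\sqrt{2Vz}+bz/3)\le e^{-z}$. This is the counting process form of the inequality of Freedman (1975). It follows from the exponential martingale and the bound $e^y-1-y\le y^2/(2-2\lambda b/3)$ for $y\le\lambda b<3$.

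**(T3)** Suppose a class of sets picks out only polynomially many subsets of any finite set of points. Given $N\le n$ i.i.d. points and any fixed $c$, the following holds with probability at least $1-n^{-c}$. Every set in the class, of probability $P$ say, contains between $NP/2-O(L)$ and $2NP+O(L)$ of the points (Boucheron et al., 2005, Theorem 5.1).

**A common form for the three rules.** Define
$$\omega_v(t):=1\ \ \text{(F1)},\qquad\omega_v(t):=\widehat S_v(t-)\ \ \text{(F2)},\qquad\omega_v(t):=A_v(t)\ \ \text{(F3)}.$$
At an observed time, $A_v$ loses the fraction of subjects who die or are censored, while $\widehat S_v$ loses only the fraction who die. Hence $A_v(t)/\widehat S_v(t-)$ is nonincreasing and at most 1. In all three cases, $\omega_v$ is predictable and nonincreasing, with $A_v\le\omega_v\le1$. Let
$$\Omega:=\sum_v\pi_v\omega_v,\qquad d\widehat H:=\frac1\Omega\sum_v\pi_v\omega_v\,d\widehat H_v.\tag{2}$$
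Then $\widehat S=e^{-\widehat H}$ for F1, and $\widehat S(t)=\prod_{u\le t}(1-\Delta\widehat H(u))$ for F2 and F3. Note that $\widehat H$ is unchanged if $\pi$ is multiplied by a positive constant.

The residuals of a leaf and of the forest are
$$dZ_v:=\omega_v\,(d\widehat H_v-dH),\qquad dZ:=\sum_v\pi_v\,dZ_v=\Omega\,(d\widehat H-dH).$$
Since $\omega_v\ge A_v$, their jumps satisfy
$$\Delta Z\ge\sum_v\pi_v\,\Delta D_v.\tag{3}$$
For F2 and F3, the product rule gives
$$dZ=-\frac{\Omega(t)}{\widehat S(t-)}\,S(t)\,d\big(\widehat S/S\big).\tag{4}$$
When $\sum_v\pi_v=1$, the factor $\Omega(t)/\widehat S(t-)$ is nonincreasing with values in $[0,1]$. For these two rules, (T1) therefore yields
$$|Z(I)|\lesssim\|\widehat S-S\|_\infty\quad\text{for all intervals }I\subseteq[0,1].\tag{5}$$

## B. Proof of Theorem 3.1

We first state three lemmas, whose proofs follow in Appendices B.1–B.3. Each holds for large $n$ with probability at least $1-O(n^{-3})$, simultaneously for all $x$ and all three rules. The rest of the argument is deterministic.

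The *size* $k_v$ of a leaf is its number of distinct subjects, and $\sigma_v:=k_v^{-1/2}$. The nonzero entries of $v$ lie in $[1/(Lk_v),\,L/k_v]$. Set
$$\eta:=L^{-(d+4)},\qquad m:=\lceil L^{2d+9}\rceil,\qquad k_*:=L^2m/\eta\asymp L^{3d+15}.$$
A leaf is *tiny* if $k_v<L^3$, *medium* if $L^3\le k_v<k_*$, and *large* if $k_v\ge k_*$. We write $\mathrm{Var}_v(\psi)$ for the variance of $\psi(X_i)$ under the weights $v$.

**Lemma B.1 (Geometry of leaves).** *Assume A1, and fix a $C^1$ function $\psi$ on $[0,1]^d$.*

*(a) For $k\ge L^2$, the leaves at $x$ of size at most $k$ contain $O(kL^d)$ subjects in total.*

*(b) The leaves at $x$ of size at least $L^2$ fall into $O(L^d)$ classes, such that leaves $v,v'$ in the same class share $\gtrsim\max\{k_v,k_{v'}\}$ subjects.*

*(c) If $|\partial_j\psi(x)|\ge\alpha$ for $s$ coordinates $j$, then each leaf at $x$ of size at least $L^2$ has $\mathrm{Var}_v(\psi)\gtrsim L^{-1}(k_v/n)^{2/s}$.*

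To describe the drift, let $\gamma:=1$ for F1, $\gamma:=S$ for F2, and $\gamma:=GS$ for F3. This function is nonincreasing with values in $[\theta,1]$. Let
$$g_v:=\frac{\sum_iv_iS_i(h_i-h)}{S_v}\ \ \text{(F1)},\qquad g_v:=\frac{\sum_iv_iS_i(h_i-h)}{S}=-\Big(\frac{S_v}S\Big)'\ \ \text{(F2, F3)}.$$
The noise of a leaf is the martingale
$$U_v(t):=\sum_iv_i\int_0^t\frac{\omega_v}{A_v}\mathbf 1\{A_v\ge\theta/2\}\,dM_i.$$

**Lemma B.2 (Expansion of a leaf).** *Assume A2. For every medium or large leaf $v$ and every interval $I\subseteq[0,1]$:*

*(a) $A_v(1)\ge\theta/2$ and $D_v\big((\tfrac12,\tfrac34]\big)\gtrsim1$;*

*(b) $|U_v(I)|\lesssim L\sigma_v$ and $U_v(I)\ge-O\big(L\sigma_v\sqrt{|I|+1/n}\big)$;*

*(c) $Z_v(I)=U_v(I)+\int_I\gamma g_v\,dt+O\big(L\sigma_v(|I|+1/n)\big)$.*

Given nonnegative weights $\pi_v$ on the leaves at $x$, define the following sums over large leaves only:
$$U:=\sum_{v\text{ large}}\pi_vU_v,\qquad g:=\sum_{v\text{ large}}\pi_vg_v,\qquad\nu:=\sum_{v\text{ large}}\pi_v\sigma_v.$$

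**Lemma B.3 (Noise cannot cancel).** *Assume A1 and A2. Cut any interval $(j\eta,(j+1)\eta]\subseteq[0,1]$, with $j$ an integer, into $m$ equal half-open bins. For all nonnegative weights $\pi_v$, some bin $I$ satisfies*
$$|U(I)|\gtrsim L^{-(d+3)}m^{-1/2}\,\nu.$$

We now prove the theorem. All estimators commute with the time change $t\mapsto\int_0^th_0/\int_0^\tau h_0$, which is bi-Lipschitz by A2. After rescaling $r$, we may thus assume $h(t|x')=r(x')$, and we apply the lemmas on this time scale. Write $\rho:=r(x)$ and $r_i:=r(X_i)$. Let $E_1:=\int_0^1|\widehat S-S|\,dt$. We may assume $E_1\le n^{-2/(s+4)}$, since otherwise there is nothing to prove.

**Step 1: Choosing a window.** The tiny leaves at $x$ contain $O(L^{d+3})$ subjects. There are $\gtrsim L^{d+4}$ disjoint intervals $[5j\eta,(5j+4)\eta]\subseteq[0,\frac12]$. Hence one of them, $J=[t_0,t_0+4\eta]$, contains none of these subjects' observed times. For $j=1,2,3$, let $J_j:=(t_0+j\eta,\,t_0+(j+1)\eta]$. Define
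$$e(t):=-\log\widehat S(t)-\rho t,\qquad E:=\sup_{t\in[t_0+\eta,\,3/4]}|e(t)|.$$
Since $\widehat S$ is monotone and $E_1$ is small, $\widehat S(7/8)\gtrsim1$. Therefore $\int_0^{7/8}|e|\,dt\lesssim E_1$. We use the following observation twice.

$(\ast)$ *Let $u\le\eta$. If $e(t')-e(t)\ge-E/4$ whenever $t_0\le t\le t'\le\min\{t+u,7/8\}$, then $E_1\gtrsim uE$.*

To see this, pick $t^*\in[t_0+\eta,3/4]$ with $|e(t^*)|\ge E/2$. If $e(t^*)>0$, then $e\ge E/4$ on $[t^*,t^*+u]$. Otherwise $e\le-E/4$ on $[t^*-u,t^*]$.

Because $e(t)+\rho t$ is nondecreasing, $(\ast)$ applies with $u=\min\{\eta,E/(4\rho)\}$. This gives $E\lesssim n^{-1/(s+4)}$, so $E$ is smaller than any fixed power of $1/L$.

**Step 2: Removing medium leaves.** Let $d\mu:=d\widehat H-\rho\,dt$. For F1, $d\mu=de$. For F2 and F3, a jump of $e$ of size $y$ corresponds to a jump $1-e^{-y}\in[y-y^2/2,\,y]$ of $\widehat H$. On $(t_0+\eta,3/4]$, these jumps $y$ are at most $2E$ and have sum $O(1)$. So in all cases $de\ge d\mu$ on $[0,7/8]$, and
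$$|\mu(I)|\lesssim E\quad\text{for all intervals }I\subseteq(t_0+\eta,3/4].\tag{6}$$

In particular, $\widehat H(J_2)\ge\rho\eta/2$. Tiny leaves have no deaths in $J$, so the other leaves carry positive weight. Rescale $\pi$ so that the medium and large leaves have total weight 1.

The function $\sum_{v\text{ tiny}}\pi_v\omega_v$ equals a constant $p\ge0$ on $J$ and is at most $p$ afterward. Lemma B.2(a) gives $\widehat H_v(1)\le2/\theta$ for medium and large leaves, so (2) implies $p\,\widehat H(J_2)\lesssim1$. Thus $p\lesssim1/\eta$, and $\theta/2\le\Omega\lesssim1/\eta$ on $[t_0,1]$. By (6) and (T1),
$$|Z(I)|\lesssim E/\eta\quad\text{for all intervals }I\subseteq(t_0+\eta,3/4].\tag{7}$$

The medium leaves contain $O(k_*L^d)$ subjects. Sum (3) over these subjects' death times in $(\frac12,\frac34]$, and use (7) and Lemma B.2(a). This gives
$$\sum_{v\text{ medium}}\pi_v\lesssim\varepsilon:=k_*L^dE/\eta\asymp L^{5d+19}E=o(1).$$
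Each medium $Z_v$ has total variation $O(1)$. On $J$, the tiny leaves contribute exactly $-\rho p\,dt$ to $dZ$. Put $f:=g-\rho p/\gamma$. Then (7) and Lemma B.2(c) yield
$$\Big|U(I)+\int_I\gamma f\,dt\Big|\lesssim\varepsilon+L\nu\,(|I|+1/n)\quad\text{for all intervals }I\subseteq J_1\cup J_2\cup J_3.\tag{8}$$

**Step 3: The drift is monotone.** For F1, $-g_v'(t)$ is the variance of $r_i$ under weights proportional to $v_ie^{-r_it}$. For F2 and F3,
$$-g_v'(t)=\sum_iv_i(r_i-\rho)^2e^{-(r_i-\rho)t}.$$
In both cases $-g_v'(t)\asymp-g_v'(0)\ge\mathrm{Var}_v(r)$ on $[0,1]$. So $-g'(t)\asymp\chi:=-g'(0)$. As $-\rho p/\gamma$ is also nonincreasing, $f$ is nonincreasing.

Let $\varepsilon':=\varepsilon+L\nu$. By (8), Lemma B.2(b), and (T1) with weight $1/\gamma$, we have $|\int_If\,dt|\lesssim\varepsilon'$ for $I=J_1$ and $I=J_3$. On the closure of $J_2$, the function $f$ lies between its averages over these two intervals. Hence
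$$|f|\lesssim\varepsilon'/\eta\quad\text{on the closure of }J_2.\tag{9}$$
Across $J_2$, the function $g$ falls by $\gtrsim\chi\eta$, so $\chi\lesssim\varepsilon'/\eta^2$. For F2 and F3, the function $1/\gamma$ rises by at least $\rho\eta$ across $J_2$, so also $p\lesssim\varepsilon'/\eta^2$. For F1, $\rho p/\gamma$ is constant. In every case,
$$\chi+\sup_{[0,1]}|f|\lesssim\varepsilon'/\eta^2.\tag{10}$$

**Step 4: The noise level is small.** For every bin $I$ of $J_2$, (8) and (9) give $|U(I)|\lesssim\varepsilon+L\nu/m$. By Lemma B.3,
$$\nu\lesssim L^{d+3}\sqrt m\,\varepsilon+L^{d+4}m^{-1/2}\nu.$$
The coefficient of $\nu$ on the right is at most $L^{-1/2}$, so that term can be absorbed. Thus $\nu\lesssim L^{2d+7.5}\varepsilon$. Together with (10), this gives
$$\varepsilon+L\nu+\chi+\sup_{[0,1]}|f|\lesssim\Gamma:=L^{9d+35.5}E.\tag{11}$$

**Step 5: Bias against noise.** The large leaves have total weight at least $1/2$. Lemma B.1(c) with $\psi=r$ gives
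$$\nu+\chi\gtrsim\min_{k>0}\big\{k^{-1/2}+L^{-1}(k/n)^{2/s}\big\}\ge L^{-1}n^{-2/(s+4)},\tag{12}$$
where the last step compares $k$ with $n^{4/(s+4)}$. By (11), $E\gtrsim L^{-(9d+36.5)}n^{-2/(s+4)}$.

**Step 6: From the supremum to the integral.** Let $u:=L^{-(18d+72)}$, and let $I\subseteq(t_0,7/8]$ be an interval of length at most $u$. The tiny leaves contribute at least $-\rho p|I|$ to $Z(I)$, and the medium leaves contribute at least $-O(\varepsilon u)$. By Lemma B.2(b,c) and (11),
$$Z(I)\ge U(I)+\int_I\gamma f\,dt-O\big((\varepsilon+L\nu)u\big)\ge-O(\Gamma\sqrt u)=-O(L^{-1/2}E).$$
Now $de\ge d\mu=dZ/\Omega$, and $1/\Omega$ is monotone and at most $2/\theta$. By (T1), $e(I)\ge-E/4$ for large $n$. Observation $(\ast)$ then gives
$$E_1\gtrsim uE\gtrsim L^{-(27d+108.5)}n^{-2/(s+4)}.$$
The remaining factor $L^{1/2}$ in the theorem absorbs the constants. $\square$

### B.1 Proof of Lemma B.1

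Apply (T3) to the sets $R\cap\{|\psi-a|\ge z\}$, where $R$ is a box, $a\in\mathbb R$, and $z\ge0$. Do this for the subjects common to each pair of bags. By A1, a set of volume $V$ then contains at least $cnV-O(L)$ and at most $O(nV+L)$ of those subjects, for a constant $c>0$. The same holds for the full sample. For each leaf at $x$, fix a bag and a box $R\ni x$ that produce it. Then $n|R|\lesssim k_v+L$, and $n|R|\asymp k_v$ if $k_v\ge L^2$.

(a) Round each side length of $R$ up to the smallest power of two $\ell_j$ that is also at least $1/n$. Then $R\subseteq\prod_j[x_j-\ell_j,x_j+\ell_j]$, and this box has volume $O(|R|+1/n)=O(k/n)$. There are $O(L^d)$ such boxes, each containing $O(k)$ subjects.

(b) On each axis, take the longer of the two parts into which $x_j$ cuts the side of $R$, and round its length down to a power of two. This gives an open box $R^\circ\subseteq R$ with a corner at $x$ and volume at least $4^{-d}|R|$. All sides of $R$ exceed $1/n$, so there are $O(L^d)$ possibilities for $R^\circ$. These define the classes. Two leaves in one class share every subject in $R^\circ$ that is common to their bags. There are $\gtrsim\max\{k_v,k_{v'}\}$ such subjects.

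(c) One of the $s$ coordinates, say $j$, has side length $\ell\ge|R|^{1/s}$. By uniform continuity, there is a constant $\lambda\in(0,1]$ such that $|\partial_j\psi|\ge\alpha/2$ on the box $R':=x+\lambda(R-x)\subseteq R$. Let $z:=\alpha\lambda\ell/8$. For any $a$, the set $\{|\psi-a|<z\}$ occupies at most half of each segment crossing $R'$ in direction $j$. So $R\cap\{|\psi-a|\ge z\}$ has volume at least $\lambda^d|R|/2$, and it contains $\gtrsim k_v$ subjects of the leaf. Each has weight at least $1/(Lk_v)$. Taking $a=\sum_iv_i\psi(X_i)$ gives $\mathrm{Var}_v(\psi)\gtrsim z^2/L$. $\square$

### B.2 Proof of Lemma B.2

Condition on the features. Over all $x$, there are at most $n^{c_0}(n+1)^{2d}$ leaves. Every union bound below is over polynomially many events that do not involve $x$. We give each event failure probability $n^{-c}$ for a sufficiently large constant $c$. Note that $\|v\|_2^2\le L\sigma_v^2$ and $L\sigma_v\le L^{-1/2}$.

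(a) The two quantities have means at least $\theta$ and $\gtrsim1$, respectively. By Hoeffding's inequality, they deviate from their means by $O(\sqrt L\|v\|_2)=o(1)$.

(b) The integrands of $U_v$ lie in $[0,O(L\sigma_v^2)]$, and $d\langle U_v\rangle\lesssim L\sigma_v^2\,dt$. Apply (T2) to $U_v$, and to $-U_v$ with $b=0$. For intervals whose endpoints are multiples of $1/n$, this gives
$$-O\big(L\sigma_v\sqrt{|I|+1/n}\big)\le U_v(I)\le O\big(L\sigma_v\sqrt{|I|+1/n}+L^2\sigma_v^2\big).\tag{13}$$
The function $U_v(t)+c't$ is nondecreasing for a constant $c'$. Rounding endpoints inward or outward therefore extends (13) to all intervals, which proves (b).

(c) Let
$$\xi_v(t):=|A_v(t)-G(t)S_v(t)|+\Big|\sum_iv_ih_i(t)\big(\mathbf 1\{Y_i\ge t\}-G(t)S_i(t)\big)\Big|.$$
For each $t$, Hoeffding's inequality gives $\mathbb E\exp(c''\xi_v(t)^2/\|v\|_2^2)\le2$ for a constant $c''>0$. By Jensen's inequality, the same bound holds for the average of $\xi_v$ over any cell $[j/n,(j+1)/n]$. A union bound then gives $\int_I\xi_v\,dt\lesssim L\sigma_v(|I|+1/n)$ for all $I$.

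On the event in (a), $Z_v-U_v$ has density
$$\frac{\omega_v}{A_v}\sum_iv_i\mathbf 1\{Y_i\ge t\}(h_i-h).$$
For F1 and F3, this equals $\gamma g_v+O(\xi_v)$, which proves (c) for those rules. The F1 case and (b) show that $\widehat H_v=-\log S_v+O(L\sigma_v)$ uniformly on $[0,1]$. The jumps of $\widehat H_v$ are $O(L\sigma_v^2)$ and have sum $O(1)$, so $-\log\widehat S_v=\widehat H_v+O(L\sigma_v^2)$. Hence $\widehat S_v=S_v+O(L\sigma_v)$. For F2, the density is therefore $\gamma g_v+O(\xi_v+L\sigma_v)$. $\square$

### B.3 Proof of Lemma B.3

The bins act like the random projection of Johnson & Lindenstrauss (1984), in that they approximately preserve inner products between leaves. Let $W$ be the interval of length $\eta$, with bins $I_1,\dots,I_m$. For $t$ in a bin, let $\widetilde U_v(t)$ be the increment of $U_v$ from the start of that bin to just before $t$. Integration by parts gives
$$\sum_{\ell=1}^mU_v(I_\ell)U_{v'}(I_\ell)=\sum_{t\in W}\Delta U_v(t)\,\Delta U_{v'}(t)+\int_W\widetilde U_v\,dU_{v'}+\int_W\widetilde U_{v'}\,dU_v.\tag{14}$$

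*The two integrals are small.* Large leaves satisfy $L\sigma_v\le\sqrt{\eta/m}$. So (13) gives $|\widetilde U_v|\le K_v$ for a deterministic $K_v\asymp L\sigma_v\sqrt{\eta/m}$. Truncate the predictable process $\widetilde U_v$ at $\pm K_v$, which changes nothing on this event. The first integral then has predictable variation $O(K_v^2\eta L\sigma_{v'}^2)$ and integrands $O(K_vL\sigma_{v'}^2)$. By (T2) and a union bound over $v,v',W$, its absolute value is
$$\lesssim K_v\big(L\sigma_{v'}\sqrt\eta+L^2\sigma_{v'}^2\big)\lesssim L^2\eta\,\sigma_v\sigma_{v'}/\sqrt m.$$
The second integral is symmetric.

*The sum of jumps is positive.* When subject $i$ is observed to die, $U_v$ jumps by $v_i\omega_v/A_v\ge v_i$. The first term on the right of (14) is therefore at least
$$\sum_iv_iv_i'\,\delta_i\mathbf 1\{Y_i\in W\}\ge0.$$
Suppose $v$ and $v'$ are in the same class of Lemma B.1(b). They share $\gtrsim\max\{k_v,k_{v'}\}\ge k_*$ subjects. Given the features, these subjects have observed deaths in $W$ independently, each with probability $\gtrsim\eta$. Since $\eta k_*\ge L^2$, a Chernoff bound and a union bound over pairs of leaves show that a fraction $\gtrsim\eta$ of them do. The sum is then
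$$\gtrsim\frac{\eta\max\{k_v,k_{v'}\}}{L^2k_vk_{v'}}\ge\eta L^{-2}\sigma_v\sigma_{v'}.$$

*Combining.* None of these events depends on $\pi$. Multiply (14) by $\pi_v\pi_{v'}$ and sum over pairs of large leaves at $x$. Let $\nu_c$ be the part of $\nu$ that comes from class $c$. There are $O(L^d)$ classes, so $\sum_c\nu_c^2\gtrsim L^{-d}\nu^2$. For a constant $c_1>0$, we obtain
$$\sum_{\ell=1}^mU(I_\ell)^2\ge\eta\nu^2\Big(c_1L^{-(d+2)}-O\big(L^2/\sqrt m\big)\Big)\gtrsim L^{-(2d+6)}\nu^2.$$
The largest of the $m$ terms on the left is at least their average. $\square$

## C. Proof of Theorem 3.2(a)

Choose a unit vector $a$ in the range of $\Pi$ whose $s$ relevant coordinates are all nonzero. A generic unit vector in the range has this property. We work on the events of Lemmas B.1–B.3, with $\psi(x')=a^\top x'$ and $\alpha$ the smallest absolute value of these coordinates. We keep $\sum_v\pi_v=1$, set $E:=\|\widehat S-S\|_\infty$, and assume without loss of generality that $E\le n^{-2/(s+4)}$.

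The leaves that are not large contain $O(k_*L^d)$ subjects. Each one used by the forest contains a death, so it has $D_v(1)\ge1/(Lk_*)$. By (3) and (5), their total weight is
$$\lesssim\varepsilon:=k_*^2L^{d+1}E\asymp L^{7d+31}E=o(1).$$
Under F2 and F3, every $Z_v$ has total variation $O(1)$. Thus (5) and Lemma B.2(c) give
$$\Big|U(I)+\int_I\gamma g\,dt\Big|\lesssim\varepsilon+L\nu\,(|I|+1/n)\quad\text{for all intervals }I\subseteq[0,1].\tag{15}$$
By Lemma B.2(b) and (T1), $\sup_t|\int_0^tg|\lesssim\varepsilon':=\varepsilon+L\nu$.

Let $w:=\sum_{v\text{ large}}\pi_vv$. Then $\sum_iw_i(S_i-S)(t)=-S(t)\int_0^tg$. Applying (1) to $w/\sum_iw_i$ gives
$$\chi:=\sum_iw_i\|\Pi(X_i-x)\|^2\lesssim\varepsilon'.$$
Taylor's theorem gives $g=g^\circ+O(\chi)$ uniformly in $t$, where
$$g^\circ(t):=\nabla_xh(t|x)^\top\sum_iw_i(X_i-x).$$
The function $g^\circ$ belongs to a fixed finite-dimensional subspace of $L^\infty[0,1]$. On that subspace, the $L^\infty$ norm is equivalent to the norm $\sup_t|\int_0^tg^\circ|$. Hence $|g|\lesssim\varepsilon'$ almost everywhere.

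Now (15) gives $|U(I)|\lesssim\varepsilon+L\nu/m$ for every bin $I$ of $(0,\eta]$. As in Step 4, Lemma B.3 implies $\nu\lesssim L^{2d+7.5}\varepsilon$, so $\nu+\chi\lesssim L^{9d+39.5}E$. Finally, $\chi\ge\sum_{v\text{ large}}\pi_v\mathrm{Var}_v(\psi)$, so (12) holds. Therefore $E\gtrsim L^{-(9d+40.5)}n^{-2/(s+4)}$, which implies the claim. $\square$

## D. Proofs of Theorems 3.3 and 3.2(b)

**Lemma D.1 (Risk of fixed weights).** *Assume A2. Conditional on the features, every fixed probability vector $w$ satisfies*
$$\mathbb E\|\widehat S_w-S\|_\infty^2\asymp\|w\|_2^2+\|S_w-S\|_\infty^2.$$

*Proof.* Identity (4) holds for any $w$, with $\Omega=A_w$ and
$$Z(t)=\sum_iw_i\big[\delta_i\mathbf 1\{Y_i\le t\}-H(\min\{t,Y_i\})\big].$$
So $\|Z\|_\infty\lesssim\|\widehat S_w-S\|_\infty$. By (4) and (T1), the reverse inequality holds when $A_w(1)\ge\theta/2$. By Chebyshev's inequality, this event fails with probability $O(\|w\|_2^2)$. It therefore suffices to prove the claim for $\mathbb E\|Z\|_\infty^2$.

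First, $d\,\mathbb EZ=-GS\,d(S_w/S)$. Using (T1) in both directions gives $\|\mathbb EZ\|_\infty\asymp\|S_w-S\|_\infty$. Second,
$$Z(t)-\mathbb EZ(t)=\sum_iw_iM_i(t)+\int_0^t\sum_iw_i\big(\mathbf 1\{Y_i\ge u\}-GS_i\big)(h_i-h)\,du.$$
The Doob and Cauchy-Schwarz inequalities give $\mathbb E\|Z-\mathbb EZ\|_\infty^2\lesssim\|w\|_2^2$. Third, the $i$-th bracket in $Z(1)$ equals $-H(1)$ with probability at least $\theta$, and is at least $1-H(1)$ with probability $\gtrsim1$. So $\mathrm{Var}\,Z(1)\gtrsim\|w\|_2^2$. These three facts give both bounds. $\square$

**Lower bound.** By honesty, we may apply Lemma D.1 conditionally on the features and the kernel. Let $\zeta:=n^{-1/(q+4)}$. By A1 and Markov's inequality, with probability at least $1/2$ only $O(n\zeta^q)$ subjects have $\|\Pi(X_i-x)\|\le\zeta$. If these subjects carry at least half of the weight, then $\|w\|_2^2\gtrsim1/(n\zeta^q)=\zeta^4$. Otherwise (1) gives $\|S_w-S\|_\infty\gtrsim\zeta^2$. Either way, the conditional risk is $\gtrsim\zeta^4$.

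**Upper bounds.** For Theorem 3.3, let $Q:=\Pi$ and $k:=q$, and take
$$K(x,x'):=\mathbf 1\{\|Q(x'-x)\|\le\zeta,\ \|x'-x\|\le r_0\},$$
where $r_0$ is the distance from $x$ to the boundary of the cube.

For Theorem 3.2(b), let $Q$ project onto the relevant coordinates, and let $k:=s$. Each tree cuts these coordinates along a grid of mesh $\zeta$ with a uniformly random offset, as in the toy model of Arlot & Genuer (2014). With infinitely many trees weighted by leaf size and no resampling, rule F3 is the kernel estimator with
$$K(x,x')=\prod_{j\text{ relevant}}\big(1-|x_j'-x_j|/\zeta\big)_+.$$

In both cases take $\zeta:=n^{-1/(k+4)}$. The kernel is bounded by 1, has integral $\asymp\zeta^k$, and vanishes unless $\|Q(x'-x)\|\lesssim\zeta$. For large $n$, its restriction to the cube is invariant under the reflection $x'\mapsto x'-2Q(x'-x)$. Since the feature density is Lipschitz, $K(x,X)Q(X-x)$ has mean $O(\zeta^{k+2})$. Its second moment is also $O(\zeta^{k+2})$.

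By a Chernoff bound, $\sum_iK(x,X_i)\gtrsim n\zeta^k$ except with probability $e^{-cn\zeta^k}$. On that event $\|w\|_2^2\lesssim1/(n\zeta^k)$, and Taylor's theorem gives
$$\|S_w-S\|_\infty\lesssim\frac1{n\zeta^k}\Big\|\sum_iK(x,X_i)\,Q(X_i-x)\Big\|+\zeta^2.$$
By Lemma D.1, the risk is $O(\zeta^4+1/(n\zeta^k))=O(n^{-4/(k+4)})$. $\square$

## E. Proof of Theorem 3.4

Let $\xi(t,x):=h(t|x)-a(t)-b(t)\phi(t,x)$. Fix $t\le\tau$. Let $k:=|\mathcal N(t,X)|$, and let $\bar\xi$ and $\bar\phi$ be the means of $\xi(t,X_i)$ and $\phi(t,X_i)$ over $\mathcal N(t,X)$. When the risk set is empty, we read $1/k$ and $\bar\xi$ as zero.

**The neighbors are balanced.** For a nonempty risk set, we claim that $|\bar\phi-\phi(t,X)|\le1/k$. By symmetry, consider the decreasing order. If no segment qualifies, then $k=1$ and the claim is trivial. If the whole risk set is chosen, then $\bar\phi=\phi(t,X)$. Otherwise, adding one more subject takes the mean below $\phi(t,X)$ and changes it by at most $1/(k+1)$. This proves the claim. Consequently,
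$$\Big|\frac1k\sum_{i\in\mathcal N(t,X)}h(t|X_i)-h(t|X)\Big|\le\frac{|b(t)|}k+|\bar\xi|+|\xi(t,X)|.\tag{16}$$

**A leave-one-out bound.** Give the test point its own outcome and tie-breaking label, so that there are $n+1$ exchangeable subjects. Let each subject $i$ who is at risk at time $t$ act as the test point for the other $n$, and denote the resulting quantities by $k_i$ and $\bar\xi_i$. Assume that at least two subjects are at risk, since otherwise the sums below vanish.

Suppose subject $i$ uses the decreasing order and has position $j$ in that order among all subjects at risk. The $j-1$ subjects ahead of it have scores at least as large as its own, so $k_i\ge\max\{1,j-1\}$. The same holds for the increasing order. Each position occurs at most once per order, so
$$\sum_{i\text{ at risk}}\frac1{k_i}\le2(2+\log n).$$
Let $z_1\ge\dots\ge z_{n+1}$ be the sorted values of $|\xi(t,X_i)|$. Then $|\bar\xi_i|$ is at most the mean of the first $\max\{1,j-1\}$ of them. Hardy's inequality, $\sum_\ell(\ell^{-1}\sum_{j\le\ell}z_j)^2\le4\sum_jz_j^2$, gives
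$$\sum_{i\text{ at risk}}\bar\xi_i^{\,2}\le10\sum_{i=1}^{n+1}\xi(t,X_i)^2.$$
Given $X$ and the training data, the test subject is at risk with probability at least $\theta$. Taking expectations and using exchangeability, we get
$$\mathbb E\Big[\frac1k\Big]\le\frac{2(2+\log n)}{\theta(n+1)},\qquad\mathbb E\big[\bar\xi^{\,2}\big]\le\frac{10}\theta\,\mathbb E\big[\xi(t,X)^2\big].\tag{17}$$

**From hazards to survival curves.** The risk set is empty at time $\tau$ with probability at most $(1-\theta)^n\le1/(n\theta)$. When it is not, the product rule gives
$$1-\frac{\widehat S^\phi(t|X)}{S(t|X)}=\int_0^t\frac{\widehat S^\phi(u-|X)}{S(u|X)}\cdot\frac1{|\mathcal N(u,X)|}\sum_{i\in\mathcal N(u,X)}\Big(dM_i(u)+\big[h(u|X_i)-h(u|X)\big]du\Big).$$
The first factor in the integrand is at most $1/\theta$, and the neighbor sets are predictable. By Doob's inequality, the martingale part has expected squared supremum at most $4\theta^{-2}h_{\max}\int_0^\tau\mathbb E[1/k]\,dt$. By (16) and the Cauchy-Schwarz inequality, the other part has expected squared supremum at most
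$$3\tau\theta^{-2}\int_0^\tau\mathbb E\big[b(t)^2/k+\bar\xi^{\,2}+\xi(t,X)^2\big]\,dt.$$
Substituting (17) completes the proof. $\square$

## F. Details for Examples 3.1 and 3.2

In this appendix, $S_w:=\sum_iw_iS(\cdot|x_i)$. In both examples the smoothness part of A4 is immediate, so we only verify (1).

**Example 3.1.** On the $j$-th interval, regard $S_w/S$ as a function of $u=\int_0^th_0$. Its second derivative is
$$\sum_iw_i\frac{S(t|x_i)}{S(t|x)}\big(e^{\beta_j^\top x_i}-e^{\beta_j^\top x}\big)^2\gtrsim\sum_iw_i\big(\beta_j^\top(x_i-x)\big)^2.$$
Take the second difference of $S_w/S$ at the endpoints and midpoint of the corresponding $u$-interval. It is at most $4\|S_w/S-1\|_\infty$, so the right side above is $\lesssim\|S_w-S\|_\infty$. Summing over $j$ gives (1).

**Example 3.2.** The map from a hazard $h$ to its density $f=he^{-H}$ is a homeomorphism onto the open set
$$\Big\{f\in C\big([0,\tau];C^2([0,1]^d)\big):\ f>0,\ \int_0^\tau f\,dt<1\Big\}.$$
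Put $p_0(x):=\|x\|^2$, and let $p_j(x)$ be the $j$-th coordinate of $x$ for $j\in[d]$. Let $\mathcal O$ consist of the densities for which there are polynomials $a_0(t),\dots,a_d(t)$ such that each
$$\Phi_j(x):=\int_0^\tau a_j(t)f(t|x)\,dt$$
is at $C^2$ distance less than $c_d$ from $p_j$. Here $c_d>0$ is a small constant depending only on $d$.

The set $\mathcal O$ is open. To see that it is dense, approximate $f$ by a Bernstein polynomial in $t$, of degree $k$ say. Then add $\lambda\sum_{j=0}^dP_{k+1+j}(t)p_j(x)$, where the $P_\ell$ are the orthonormal Legendre polynomials on $[0,\tau]$ and $\lambda>0$ is small. For the resulting density, the choice $a_j=P_{k+1+j}/\lambda$ gives $\Phi_j=p_j$.

Now take $f\in\mathcal O$ and any $x$. If $c_d$ is small enough, there are coefficients $b_j$, bounded uniformly in $x$, such that $\Phi:=\Phi_0-\sum_{j=1}^db_j\Phi_j$ has zero gradient at $x$ and Hessian at least the identity on the whole cube. With $a:=a_0-\sum_jb_ja_j$, we get
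$$\frac12\sum_iw_i\|x_i-x\|^2\le\sum_iw_i\Phi(x_i)-\Phi(x)=-\int_0^\tau a\,d(S_w-S)\lesssim\|S_w-S\|_\infty,$$
where the last step is integration by parts. This is (1) with $\Pi$ the identity. $\square$
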